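# A Short Proof that Sub-Gradient Descent Learns Sparse Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the recovery of a graph with $p$ nodes and $s$ edges from random cuts. A theorem of Hegde states that, given $O(s\log p)$ cuts, projected sub-gradient descent converges linearly and is stable under noise. The original argument imports a restricted isometry theorem and a thresholding lemma, and treats only the noiseless case in detail. We give a short proof of the whole theorem from first principles. It needs no debiasing, covering nets, or tail bounds for quadratic forms: a comparison of two maxima reduces the required concentration estimate to one for sums of independent signs.**

***Index Terms*—Cut queries, sparse recovery, hard thresholding, linear convergence.**

## I. Introduction

Large networks often change by only a few edges at a time. Such changes can be tracked by storing the values of a few random cuts and decoding the sparse difference graph from them [2]. Hegde [1] showed that a very simple decoder suffices: take a sub-gradient step on the $\ell_1$ loss, keep the largest entries, and repeat.

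The calculation in [1] is brief, but most of the work lies outside it. It relies on a mixed-norm restricted isometry property (RIP) from [3], whose proof combines a debiasing step, the Hanson–Wright inequality, a Bernstein inequality, and a covering argument. It also quotes a lemma on hard thresholding from [4], and it omits the noisy case. We give a proof that includes noise and quotes nothing beyond the inequalities of Hölder, Jensen, and Markov.

### A. Setup

Let $W$ be the weighted adjacency matrix of a simple graph with $p\ge2$ nodes and at most $s$ edges. Encode the $i$-th cut by a sign vector $a_i\in\{\pm1\}^p$. As in [1], the $a_i$ are independent and uniform, and we observe

$$y_i=\tfrac12a_i^TWa_i+e_i=\sum_{j<k}W_{jk}a_{ij}a_{ik}+e_i,\qquad i=1,\dots,n. \tag{1}$$

The noise $e$ is arbitrary and may depend on the cuts. The task is to estimate the edge weights.

### B. Techniques

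The usual route to the RIP treats one sparse vector at a time and then takes a union bound over a net. The net is exponentially large, which is why strong tail bounds for quadratic forms are needed.

Following an idea used by Koltchinskii [5] for the Dantzig selector, we instead control the whole $\ell_1$ ball at once. Once random signs have been introduced, the absolute values in the loss can be erased (Lemma 3). What remains is linear, so its maximum is attained at one of the $O(p^2)$ vertices of the ball. At a vertex, it is a sum of $n$ independent signs. The quadratic structure of cuts enters only through a fourth moment.

The rest is deterministic. Noise is handled by a difference of squares, and thresholding by comparing the discarded entries with the retained ones.

## II. Algorithm and Analysis

### A. Basics

Like [1], we work with all polynomials of degree at most two on the hypercube. Define

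$$X(a)=\Big(\prod_{j\in J}a_j\Big)_{J\subseteq[p],\,|J|\le2}\in\{\pm1\}^N,\qquad N=1+p+\binom p2\le p^2.$$

For uniform $a$, the coordinates of $X=X(a)$ are orthonormal, so $\mathbb E\langle X,v\rangle^2=\|v\|_2^2$. Let $\mathcal A$ be the matrix with rows $X_i=X(a_i)$. Our model is

$$y=\mathcal Az+e,\qquad \|z\|_0\le s. \tag{2}$$

This contains (1), with one coordinate $z_{\{j,k\}}=W_{jk}$ per pair of nodes. It also contains the raw cut values $\frac12\sum_{j<k}W_{jk}(1-a_{ij}a_{ik})$, with $s+1$ in place of $s$.

We write $v_\Omega$ for the vector that agrees with $v$ on $\Omega$ and vanishes elsewhere.

### B. Sub-gradient descent

Let $\psi(x)=\|y-\mathcal Ax\|_1$. Let $P_k$ retain the $k$ entries of largest magnitude, with ties broken arbitrarily; for $k\ge N$ it is the identity. Starting from $z_0=0$, the algorithm of [1] iterates

$$z_{t+1}=P_{\kappa s}(z_t-\eta_tg_t),\qquad g_t=\mathcal A^*\operatorname{sgn}(\mathcal Az_t-y),\qquad \eta_t=\frac{\psi(z_t)}{\beta^2}. \tag{3}$$

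The sign is chosen so that $g_t$ is a sub-gradient of $\psi$ at $z_t$.

**Theorem 1:** There are absolute constants $C_0>0$, $\kappa\in\mathbb N$, and $\gamma\in(0,1)$ with the following property. Let $\delta\in(0,1)$, $n\ge C_0\,s\log(p/\delta)$, and $\beta=2n$. With probability at least $1-\delta$, simultaneously for all $s$-sparse $z$, all $e\in\mathbb R^n$, and all $t\ge0$,

$$\|z_{t+1}-z\|_2\le\gamma\|z_t-z\|_2+\frac2n\|e\|_1. \tag{4}$$

Consequently,

$$\|z_t-z\|_2\le\gamma^t\|z\|_2+\frac{2\|e\|_1}{(1-\gamma)n},$$

so accuracy $\varepsilon$, up to the noise term, is reached in $O(\log(\|z\|_2/\varepsilon))$ iterations.

Taking $\delta$ to be any fixed negative power of $p$ gives $n=O(s\log p)$. Each iteration then costs $O(nN)=O(sp^2\log p)$ operations. We make no attempt to optimize the constants.

### C. Proof of linear convergence

We first estimate the average size of one measurement, $\mu(v)=\mathbb E|\langle X,v\rangle|$. The argument is Bonami's classical fourth-moment bound, with the proof given in [6, Ch. 9].

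**Lemma 2:** For every $v$, we have $\frac19\|v\|_2\le\mu(v)\le\|v\|_2$.

*Proof.* We claim that a multilinear polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$. This is clear for constants. Otherwise, split off the last variable $\sigma$ as $f=q+\sigma r$, where $\deg r\le k-1$. Put $Q=\mathbb Eq^2$ and $L=\mathbb Er^2$. Induction on the number of variables and Cauchy–Schwarz give

$$\mathbb Ef^4=\mathbb Eq^4+6\,\mathbb Eq^2r^2+\mathbb Er^4\le9^k(Q^2+2QL+L^2)=9^k(\mathbb Ef^2)^2.$$

Now take $f=\langle X,v\rangle$ with $\|v\|_2=1$. Hölder's inequality gives $\mu(v)\le1$ and

$$1=(\mathbb Ef^2)^3\le(\mathbb E|f|)^2\,\mathbb Ef^4\le81\mu(v)^2.\qquad\blacksquare$$

Next we show that absolute values can be erased in the presence of random signs. From now on, $\sigma_1,\dots,\sigma_n$ are uniform signs, independent of each other and of the cuts.

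**Lemma 3:** For fixed $x_1,\dots,x_n\in\mathbb R^N$, compact $K\subset\mathbb R^N$, and nondecreasing $\Phi$,

$$\mathbb E\,\Phi\Big(\max_{v\in K}\sum_i\sigma_i|\langle x_i,v\rangle|\Big)\le\mathbb E\,\Phi\Big(\max_{v\in K}\sum_i\sigma_i\langle x_i,v\rangle\Big).$$

*Proof.* We erase the absolute values one at a time. Fix all signs except $\sigma_i$, let $h(v)$ be the current sum of the other terms, and let $\ell(v)=\langle x_i,v\rangle$. With $M_\pm=\max_K(h\pm\ell)$,

$$\max_K(h+|\ell|)=\max(M_+,M_-),\qquad\max_K(h-|\ell|)\le\min(M_+,M_-).$$

Apply $\Phi$ and average. The result is at most $\frac12(\Phi(M_+)+\Phi(M_-))$, as required. $\blacksquare$

Together, these two facts yield the RIP.

**Lemma 4:** If $n\ge8\cdot90^2\,m\log(4N/\delta)$, then with probability at least $1-\delta$, every $m$-sparse $v$ satisfies

$$\alpha\|v\|_2\le\|\mathcal Av\|_1\le\beta\|v\|_2, \tag{5}$$

where $\alpha=n/10$ and $\beta=2n$.

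*Proof.* Let $K$ be the unit $\ell_1$ ball, and set

$$Z_\pm=\max_{v\in K}\pm\big(\|\mathcal Av\|_1-n\mu(v)\big),\qquad Y=\sum_i\sigma_iX_i.$$

Let $X_i'$ be independent copies of the $X_i$. For $\lambda>0$,

$$\begin{aligned}
\mathbb E\exp(\lambda Z_\pm)
&\le\mathbb E\exp\Big(\lambda\max_{v\in K}\sum_i\sigma_i\big(|\langle X_i,v\rangle|-|\langle X_i',v\rangle|\big)\Big)\\
&\le\mathbb E\exp\Big(2\lambda\max_{v\in K}\sum_i\sigma_i|\langle X_i,v\rangle|\Big)\\
&\le\mathbb E\exp\Big(2\lambda\max_{v\in K}\langle Y,v\rangle\Big).
\end{aligned} \tag{6}$$

The first line is Jensen's inequality applied to $\mu(v)=\mathbb E|\langle X_i',v\rangle|$. The signs may be inserted because swapping $X_i$ and $X_i'$ preserves the joint law. The second line bounds the maximum by a sum of two identically distributed maxima and uses Cauchy–Schwarz. The third is Lemma 3, conditionally on the $X_i$.

The last maximum equals $\|Y\|_\infty$, and each coordinate of $Y$ is a sum of $n$ independent uniform signs. Hence (6) is at most $2N\cosh^n(2\lambda)\le2N\exp(2\lambda^2n)$. Put $\theta=1/(90\sqrt m)$. Markov's inequality with $\lambda=\theta/4$ gives

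$$\mathbb P(Z_\pm>\theta n)\le2N\exp(-\theta^2n/8)\le\delta/2.$$

Outside these two events, every $m$-sparse $v$ satisfies

$$\big|\|\mathcal Av\|_1-n\mu(v)\big|\le\theta n\|v\|_1\le\frac n{90}\|v\|_2.$$

Since $\frac19-\frac1{90}=\frac1{10}$, Lemma 2 gives (5). $\blacksquare$

*Proof of Theorem 1.* Let $\kappa\ge2$ be a constant, to be fixed at the end. Since $\log(4N/\delta)\le4\log(p/\delta)$, we can choose $C_0$ so that Lemma 4 applies with $m=(2\kappa+1)s$. Assume that (5) holds, and put

$$\rho=\sqrt{1-\alpha^2/\beta^2},\qquad\tau=1/\sqrt{\kappa-1}.$$

Fix $t$, and write $g=g_t$ and $b=z_t-\eta_tg$. Let $T$ be the set of retained coordinates, so that $z_{t+1}=b_T$. Let $S=\operatorname{supp}z$ and $\Omega=S\cup T\cup\operatorname{supp}z_t$, so that $|\Omega|\le m$. The error on $\Omega$ before thresholding is

$$u=(b-z)_\Omega=z_t-z-\eta_tg_\Omega.$$

*The descent step.* We have $\|g_\Omega\|_2\le\beta$, because

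$$\|g_\Omega\|_2^2=\langle\operatorname{sgn}(\mathcal Az_t-y),\mathcal Ag_\Omega\rangle\le\|\mathcal Ag_\Omega\|_1\le\beta\|g_\Omega\|_2.$$

Write $d=\|z_t-z\|_2$, $\xi=\|e\|_1=\psi(z)$, and $\Delta=\psi(z_t)-\psi(z)$. Convexity gives $\langle g_\Omega,z_t-z\rangle=\langle g,z_t-z\rangle\ge\Delta$. As $\eta_t=(\Delta+\xi)/\beta^2\ge0$,

$$\|u\|_2^2\le d^2-2\eta_t\Delta+\eta_t^2\beta^2=d^2+\frac{\xi^2-\Delta^2}{\beta^2}.$$

By (5) and the triangle inequality, $\Delta\ge\alpha d-2\xi$. Therefore $\Delta^2\ge2\alpha d\Delta-\alpha^2d^2\ge\alpha^2d^2-4\alpha d\xi$, and

$$\|u\|_2^2\le\rho^2d^2+\frac{4\alpha d\xi+\xi^2}{\beta^2}\le\Big(\rho d+\frac{2\xi}{\rho\beta}\Big)^2. \tag{7}$$

*The thresholding step.* We claim that $\|b_{S\setminus T}\|_2\le\tau\|u_T\|_2$. This is trivial if $S\subseteq T$. Otherwise $|T\setminus S|\ge(\kappa-1)s$, and each of the at most $s$ entries of $b$ on $S\setminus T$ is no larger in magnitude than any entry on $T\setminus S$. The claim follows because $b=u$ on $T\setminus S$.

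Since $z=b-u$ on $S$ and $\tau\le1$,

$$\begin{aligned}
\|z_{t+1}-z\|_2^2&=\|u_T\|_2^2+\|z_{S\setminus T}\|_2^2\\
&\le\|u_T\|_2^2+\big(\tau\|u_T\|_2+\|u_{S\setminus T}\|_2\big)^2\\
&\le(1+\tau+\tau^2)\|u\|_2^2\le(1+2\tau)\|u\|_2^2.
\end{aligned}$$

Combining this with (7),

$$\|z_{t+1}-z\|_2\le\sqrt{1+2\tau}\,\Big(\rho\|z_t-z\|_2+\frac{2\|e\|_1}{\rho\beta}\Big). \tag{8}$$

Here $\rho^2=399/400$ and $\beta=2n$. Take $\kappa=10^6+1$, so that $1+2\tau=501/500$. Then $\gamma=\rho\sqrt{1+2\tau}<1$, and the coefficient of $\|e\|_1$ is below $2/n$. This proves (4), and summing a geometric series gives the remaining claim. $\blacksquare$

The derivation of (8) is valid for any matrix satisfying (5) with $m=(2\kappa+1)s$, any $0<\alpha<\beta$, and any $\kappa\ge2$. Its contraction factor is exactly the one obtained in [1] without noise.

## III. Two Variants

Neither observation in this section is needed for Theorem 1. They show that the argument also covers the operator and the probability bound that [1] inherits from [3].

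*Debiased measurements.* The analysis in [1] runs the algorithm on differences of consecutive observations. Up to a scaling that does not affect the iterates, this replaces the rows by $(X_{2i-1}-X_{2i})/\sqrt2$, with the constant coordinate deleted. The inner product of such a row with $v$ is a quadratic polynomial in $2p$ signs with second moment $\|v\|_2^2$, so Lemma 2 still holds. The entries are bounded by $\sqrt2$, so $\cosh(2\lambda)$ becomes $\cosh(2\sqrt2\lambda)$ in Lemma 4. Taking $\lambda=\theta/8$ and twice as many rows restores (5). Differencing does not increase $\|e\|_1$, so Theorem 1 holds for this version too, with $n$ counting pairs of cuts.

*Exponentially small failure probability.* This refinement uses two standard facts:

- The unit sphere of $\mathbb R^m$ has a $\frac12$-net of at most $5^m$ points [7, App. C].
- A polynomial $f$ of degree at most two in independent uniform signs satisfies $(\mathbb E|f|^q)^{1/q}\le(q-1)(\mathbb Ef^2)^{1/2}$ for $q\ge2$ [6, Thm. 9.21].

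We may assume $m\le N$. Apply (6) with $K$ the set of $m$-sparse unit vectors. The first fact gives a set $\mathcal N\subset K$ of at most $5^m\binom Nm$ points such that $\max_{v\in K}\langle Y,v\rangle\le2\max_{w\in\mathcal N}\langle Y,w\rangle$. The second gives $\mathbb E\langle X,w\rangle^{2j}\le(2j)^{2j}\le9^j(2j)!$ for $j\ge1$. Hence, for $144\lambda^2\le\frac12$,

$$\mathbb E\exp(4\lambda\langle Y,w\rangle)=\big(\mathbb E\cosh(4\lambda\langle X,w\rangle)\big)^n\le(1-144\lambda^2)^{-n}\le\exp(288\lambda^2n).$$

Markov's inequality at level $n/90$, with $\lambda=1/51840$, shows that (5) fails with probability at most $2\cdot5^m\binom Nm\exp(-10^{-7}n)$. Thus, for absolute constants $C,c>0$, the conclusion of Theorem 1 holds with probability at least $1-2\exp(-cn)$ once $n\ge Cs\log p$.

## IV. Related work and discussion

Theorem 1 is due to Hegde [1], whose analysis builds on that of Foucart and Lecué [8] for subexponential matrices. We have kept the step size, the restriction to $\Omega$, and the bound on $\|g_\Omega\|_2$ from this line of work. Noise is treated in [8] and, for low-rank matrices, by Foucart and Subramanian [9]. Inequality (7) is a compact estimate of the same kind.

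That hard thresholding is nearly non-expansive for large $\kappa$ is known from [4], [10], [11], and Shen and Li [11] give the sharp factor. The entrywise comparison above is enough to recover the factor used in [1].

The RIP invoked in [1] is that of Chen, Chi, and Goldsmith [3]. Their sampling model requires unit-variance entries with fourth moment strictly greater than one. This excludes signs, which see the diagonal of a matrix only through its trace. Working with Fourier coefficients avoids the issue, and Lemma 4 applies directly to cuts.

The probabilistic ideas we use are classical. Lemma 3 is a form of the Ledoux–Talagrand contraction principle [12, Thm. 4.12]. We follow the usual strategy of conditioning on all signs but one; for the absolute value, the remaining case analysis reduces to one line. The uniform deviation bound over the $\ell_1$ ball appears, for general dictionaries, in [5, Lemma 4]. Plan and Vershynin [13, Lemma 2.1] use symmetrization and contraction in the same way for Gaussian matrices. Our contribution is to bring this route to cut queries and to reduce each step to a few elementary lines.

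Recently, Xu, Li, and Zheng [14] analyzed related thresholding methods in the presence of outliers, under a near-isometry hypothesis that Gaussian matrices satisfy. For the cut matrix $\mathcal A$, the ratio $\beta/\alpha$ in (5) cannot approach one. Indeed, distinct coordinate vectors $v,w$ satisfy $\|\mathcal Av\|_1=n$ and $\|\mathcal A(v+w)\|_1+\|\mathcal A(v-w)\|_1=2n$, which forces $\beta/\alpha\ge\sqrt2$. This is why the proof retains more than $s$ entries. It would be interesting to know how small $\kappa$ can be.
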